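# How Far Does Memory Search Jump? Length and Switching in the Initial-Visit Emitting Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a random walk explore a graph, and write down each vertex when it is first reached. This initial-visit emitting random walk (INVITE) models the word lists that people produce in memory search tasks. Consecutive items need not be adjacent in the graph, because the steps between them are hidden. We ask how far apart they can be. Define the length of a list as the sum of the graph distances between consecutive items. We prove that the largest possible expected length on $n$ vertices is $\Theta(n^{4/3})$, and that on trees it is $\Theta(n\sqrt{\log n})$. On a graph with $|E|$ edges it is $O(\sqrt{n|E|}\log^2 n)$. We also show that if at most $b\le n$ edges run between clusters, the largest possible expected number of cluster switches is $\Theta(\sqrt{nb})$. All results hold for every initial distribution.

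## 1 Fluency Lists as Tours of a Network

In a verbal fluency task, a participant names members of a category, such as animals, without repeating any. Two assumptions guide the analysis of such lists. The first is that words close together in a list are close together in memory. The second is that a list consists of runs of related words separated by occasional switches, whose number is a standard clinical score [3].

Abbott et al. [2] modeled these lists by a random walk with repeated visits removed. Jun et al. [1] named the model INVITE and showed how to estimate its parameters. They point out that INVITE can list two nonadjacent words in succession, and they regard this as what lets it switch clusters. It also biases the naive estimator that treats consecutive words as transitions. For example, a walk can output "dog", wander through words it has already produced, and then output "octopus".

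How large can these jumps be? A single jump can cross the whole graph, so the informative quantity is their sum. The diameter bounds this sum by $n^2$. The cover time also bounds it in expectation, but can be of order $n^2$ on trees and $n^3$ in general. Neither bound excludes a network in which a typical pair of consecutive words is at distance of order $n$.

We determine the worst case up to constant factors. The expected average jump is at most of order $n^{1/3}$ on general graphs and $\sqrt{\log n}$ on trees, and both orders are attained. On every graph of bounded average degree it is $O(\log^2 n)$. We also find that a single edge between two clusters can cause order $\sqrt n$ switches, and no more. Section 2 states the results and explains the upper bounds, whose proofs are in the supplementary material. Section 3 proves the lower bounds.

## 2 The Jumps of INVITE

Let $G=(V,E)$ be a connected simple graph on $n\ge2$ vertices, with graph distance $d$. The walk moves to a uniformly chosen neighbor, as in the toy experiments of [1] and the network model of [4]. Its *censored list* $\mathbf a=(a_1,\dots,a_n)$ gives the vertices in order of first visit. The *length* of the list is
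$$L=\sum_{k=1}^{n-1}d(a_k,a_{k+1}).$$
We prove all upper and lower bounds for an arbitrary fixed start $a_1$, so they hold for every initial distribution. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

Let $T_A$ be the hitting time of a nonempty set $A$, and let $R(x,A)$ be the effective resistance from $x$ to $A$. Let $g_A(x,y)$ be the expected number of visits to $y$ before $T_A$ when starting from $x$, divided by $\deg y$. We use three standard facts [5]:
$$g_A(x,y)=g_A(y,x)=\mathbb P_x(T_y<T_A)\,R(y,A)\qquad(x,y\notin A),\tag{1}$$
$$|R(x,A)-R(y,A)|\le d(x,y),\tag{2}$$
$$\mathbb P_x(T_A<T_y)\le d(x,y)/R(x,A)\qquad(x,y\notin A).\tag{3}$$
A *tour* of a tree is a closed walk that crosses each edge exactly twice.

### 2.1 Length on General Graphs

**Theorem 1.** *On every connected graph with $n$ vertices,*
$$\mathbb EL\lesssim\min\{n^{4/3},\ \sqrt{n|E|}\,\log^2n\}.$$
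*For every $M\ge n$, some connected graph with $n$ vertices and at most $M$ edges has $\mathbb EL\gtrsim\min\{n^{4/3},\sqrt{nM}\}$.*

The proof starts from the decomposition of INVITE into absorbing walks in [1]. Let $U_k=V\setminus\{a_1,\dots,a_k\}$, and let $\nu_k$ be the distribution of the first vertex of $U_k$ hit by a walk from $a_k$. This is the conditional law of $a_{k+1}$, so
$$\mathbb EL=\mathbb E\,\Phi(\mathbf a),\qquad \Phi(\mathbf a)=\sum_{k<n}\sum_u\nu_k(u)\,d(a_k,u).\tag{4}$$
We bound $\Phi(\mathbf a)$ for every ordering $\mathbf a$. The successive absorbing walks give an orthogonal decomposition of the Dirichlet energy of any function, so a function of small energy cannot separate many consecutive pairs. A long geodesic must contain many vertices of low degree. This lets us separate distant pairs by random functions of small energy.

### 2.2 Length on Trees

A depth-first search of a tree gives a list of length less than $2n$. A random walk does almost as well, although it may take order $n^2$ steps to finish.

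**Theorem 2.** *On every tree with $n$ vertices, $\mathbb EL\lesssim n\sqrt{\log n}$. For every $n$, some tree with $n$ vertices and maximum degree at most three has $\mathbb EL\gtrsim n\sqrt{\log n}$.*

Here is the source of the square root. A jump that climbs a distance of order $r$ needs a side branch that the walk has left unfinished. Branches much shorter than $re^{-K}$ are all finished, except with probability $O(1/K)$. Longer branches can be charged to their own edges, and each edge pays at $O(K)$ scales. Summing over dyadic $r$ gives $n(\log n)/K+nK$, which is smallest at $K=\sqrt{\log n}$.

### 2.3 The Number of Cluster Switches

Partition $V$ into any number of *clusters*, which need not be connected. A *cut edge* joins two different clusters. Let $\mathrm{Sw}$ be the number of indices $k$ for which $a_k$ and $a_{k+1}$ lie in different clusters.

**Theorem 3.** *Let $1\le b\le n$. If there are at most $b$ cut edges, then $\mathbb E\,\mathrm{Sw}\lesssim\sqrt{nb}$. Some connected graph with $n$ vertices, two clusters and at most $b$ cut edges has $\mathbb E\,\mathrm{Sw}\gtrsim\sqrt{nb}$.*

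The proof charges $O(bt)$ switches to cut edges that have been used fewer than $t$ times. By reversibility, a region that drains mostly through heavily used cut edges has probably been explored already. Such regions contribute $O(n/t)$ further switches.

On a graph with $|E|\asymp n$, the uncensored walk changes cluster on a fraction $O(b/n)$ of its steps in the long run. Theorem 3 says that censoring can raise this fraction to order $\sqrt{b/n}$, but no higher.

## 3 Extremal Networks

We now prove the three lower bounds. We may assume that $n$ is large, since a path suffices for bounded $n$. Attaching a pendant path does not change hitting distributions among the original vertices. We may therefore use at most $n$ vertices and then pad the graph to exactly $n$.

### 3.1 Two Pools of Leaves

Let $A$ and $A'$ be disjoint sets of $N$ leaves each. Suppose that a walk from any $v\in A\cup A'$, stopped on reaching $(A\cup A')\setminus\{v\}$, ends at each leaf of the opposite pool with probability at least $\theta/N$. When any of the first $\lceil N/2\rceil$ of these leaves is listed, at least half of the opposite pool is unvisited. Hence
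$$\mathbb E[\text{number of changes of pool in the sublist on }A\cup A']\ge\theta N/4.\tag{5}$$

**Lower bound in Theorem 1.** Put $x=\min\{n^{1/3},\sqrt{M/n}\}$. We need $\mathbb EL\gtrsim nx$. If $x<4$, any tree will do. Otherwise set
$$\ell=\lfloor x/4\rfloor,\qquad q=\lfloor\sqrt{n/(4\ell)}\rfloor\ge\ell,\qquad N=q^2\ell\in[n/16,n/4].$$
Take layers $V_0,\dots,V_\ell$ of $q\ell$ vertices each, and join consecutive layers completely. Attach $q$ leaves to each vertex of $V_0$ and $V_\ell$ to form the two pools. This uses at most $4N\le n$ vertices. After padding there are at most $N\ell^2+n\le M$ edges.

Collapsing each layer and each pool gives three resistances of $1/N$ in series: from $A$ to $V_0$, from $V_0$ to $V_\ell$, and from $V_\ell$ to $A'$. From an end layer, the walk therefore reaches the opposite pool first with probability $1/3$. By symmetry it does so at a uniform leaf, so (5) holds with $\theta=1/3$. Each change of pool contributes at least $\ell$ to $L$, giving $\mathbb EL\ge N\ell/12\gtrsim nx$. ∎

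**Lower bound in Theorem 3.** Reducing $b$ by a constant factor, assume $b\le n/5$. Let $h=\lfloor\sqrt{n/(5b)}\rfloor$. Join two hubs by $b$ internally disjoint paths of length two, and attach $N=bh$ legs of length $h$ to each hub. This uses $2bh^2+b+2\le n$ vertices. One hub and its legs form one cluster, and the remaining vertices form the other. There are $b$ cut edges.

The tips of the legs form the pools. The three resistances in series are now $1/b$, $2/b$ and $1/b$, so (5) holds with $\theta=1/4$. Every change of pool requires a switch. Thus $\mathbb E\,\mathrm{Sw}\ge bh/16\gtrsim\sqrt{nb}$. ∎

### 3.2 A Comb with Teeth of Many Lengths

**Lower bound in Theorem 2.** Take a path $0,1,\dots,N$, called the spine, with $N=\lfloor(n-1)/2\rfloor$. Let $K$ be the largest integer with $K^22^{K^2+3}\le N$, and put $Y=K^2$. Then $K\asymp\sqrt{\log n}$.

For $0\le i<Y$, attach a path of length $2^i$, called a tooth, at each position $i+jY2^i\le N$ with $j\ge1$. These positions are distinct, and the teeth have total length at most $N$. Pad by prolonging the spine. The maximum degree is three.

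Assume that the first spine vertex visited is at most $N/2$. The other case is the same with left and right exchanged. Fix integers $y$ and $r$ with
$$3N/4<y<N,\qquad Y2^{K+2}\le r\le Y2^Y.$$
Then $y-2r>N/2$. Consider the $K$ largest tooth lengths $s$ that satisfy $4Ys\le r$. For each of them, $r/(Ys)\le2^{K+2}$, and $\asymp r/(Ys)$ teeth of that length are based in $[y-2r,y-r]$. Let $X$ count those teeth whose tips are unvisited at time $T_y$.

A tooth of length $s$ based at $x$ is counted with probability $s/(s+y-x)\asymp s/r$. Therefore $\mathbb EX\asymp K/Y=1/K$.

Next take teeth of lengths $s$ and $s'$ based at $x$ and $x+\delta$, with $\delta>0$. To miss both tips, the walk must first reach $x+\delta$ before the first tip. It must then reach $y$ before either tip. The probability is at most
$$\frac{s}{s+\delta}\cdot\frac{1/r}{1/s'+1/(s+\delta)}=\frac{ss'}{r(s+s'+\delta)},$$
which is symmetric in the two teeth. Fix a tooth of length $s$. Summing over the other teeth of a given length $s'\le s$ gives at most
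$$\frac{2s}{r}\Big(\frac{s'}{s}+\sum_{j=1}^{2^{K+2}}\frac1{jY}\Big)\lesssim\frac sr\Big(\frac{s'}s+\frac KY\Big).$$
There are at most $K$ dyadic values of $s'$, and $K^2=Y$, so the sum over $s'$ is $\lesssim s/r$. It follows that $\mathbb EX^2\lesssim\mathbb EX$, and so
$$\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2\gtrsim1/K.$$

If $X>0$, some unvisited tip is at distance between $r$ and $3r$ from $y$. The walk reaches it before $y+1$ with probability at least $1/(3r+1)$. Let $D_y$ be the largest distance from $y$ to an item listed from $y$ through $y+1$. We have shown that $\mathbb P(D_y\ge r)\gtrsim1/(Kr)$. Summing over the admissible integers $r$ gives
$$\mathbb ED_y\gtrsim(Y-K-2)/K\gtrsim K.$$
Different values of $y$ involve disjoint sets of jumps. Hence $\mathbb EL\ge\sum_y\mathbb ED_y\gtrsim nK$. ∎

## 4 Related Work

Work on censored walks in cognitive science concerns their fit to human data [2] and the estimation of the network [1, 4]. We know of no earlier worst-case analysis of the length of the list or of its number of switches.

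Much more is known about the time that exploration takes. This includes cover times [8, 7], the growth of the range [9, 10], and the times between visits to new sites [11]. Lovász and Winkler [12] study one feature of the order itself, the last new vertex. These results do not give our bounds. For instance, a path has cover time of order $n^2$, while Theorem 2 is nearly linear.

The closest deterministic analogue is the walk that always moves to the nearest unvisited vertex. Its length is $O(n\log n)$ [13]; see also Aldous [14]. That walk uses distances to choose its next vertex, whereas INVITE has no such information.

Several of our tools come from earlier work. Lemma 1 is the Cholesky factorization of the Laplacian in probabilistic form. Schild, Rao and Srivastava [15] use this factorization to bound the lengths of electrical flows. They choose a favorable elimination order, while we must handle whichever order the walk produces. Lemma 2 is the packing argument of [13]. Lemma 3 combines the partitions of Mendel and Naor [6] with Rao's random distance functions [16], and the telescoping of ball sizes in Section B follows [17]. The unvisited tips in Section 3.2 resemble cutpoints of transient walks, which can be numerous in expectation and still rarely present [18].

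## 5 Discussion

The worst-case orders for general graphs, for trees and for switches are settled up to constants. One gap remains. For graphs of bounded average degree, our results place the worst expected length between $n\sqrt{\log n}$ and $n\log^2n$, and we do not know the correct power of the logarithm.

Some restriction on edge weights is necessary. Join the centers of two equal stars by a path, and let the weights of the leaf edges tend to zero. The leaves then appear in asymptotically uniform order. With order $n$ vertices in each star and in the path, the expected length is of order $n^2$, and one cut edge causes order $n$ switches. It would be useful to know how the bounds depend on the ratio of the largest weight to the smallest.

Finally, real lists are truncated. Our upper bounds apply to every prefix, but they are stated in terms of the whole network. Bounds in terms of the number of words produced would allow a more direct comparison with fluency data.

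# Supplementary Material

## A Results Required for Theorem 1

Fix any ordering $\mathbf a$ of $V$. For $k<n$, put $\rho_k=R(a_k,U_k)$. For $f:V\to\mathbb R$, write $\nu_kf=\sum_u\nu_k(u)f(u)$ and $\mathcal E(f)=\sum_{xy\in E}(f(x)-f(y))^2$.

**Lemma 1.** *For every $f$,*
$$\sum_{k<n}\frac{(f(a_k)-\nu_kf)^2}{\rho_k}=\mathcal E(f).$$

*Proof.* Let $f_k$ agree with $f$ on $U_k$ and be harmonic elsewhere. Then $f_0=f$, the function $f_{n-1}$ is constant, and $f_k(a_k)=\nu_kf$. Let $h_k(x)=\mathbb P_x(T_{a_k}<T_{U_k})$, which has energy $1/\rho_k$. By uniqueness of harmonic extensions,
$$f_{k-1}=f_k+(f(a_k)-\nu_kf)\,h_k.$$
Since $h_k$ vanishes on $U_k$ and $f_k$ is harmonic off $U_k$, the two terms are orthogonal for $\mathcal E$. Take energies and sum over $k$. ∎

**Lemma 2.** *We have $\sum_k\rho_k\le2n\log n$ and $\sum_k\rho_k^{2/3}\le5n$.*

*Proof.* Let $\rho_{(j)}$ be the $j$-th largest value. If $k<k'$, then $d(a_k,a_{k'})\ge\rho_k$ by (2). So the $j$ vertices with the largest values, together with $a_n$, have pairwise distances at least $\rho_{(j)}$. A tour of a spanning tree visits all of them and has length less than $2n$. Hence $\rho_{(j)}\le2n/(j+1)$, and both claims follow by summation. ∎

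Write $B_D(x,r)$ for the closed ball in a metric $D$. We use the following result.

**Theorem 4** [6, Lemma 3.1]. *For every finite metric space $(V,D)$ and $\Delta>0$, there is a random partition into cells of diameter at most $\Delta$ such that, for all $x$ and $0<t\le\Delta/8$,*
$$\mathbb P\big(B_D(x,t)\text{ lies in one cell}\big)\ge\left(\frac{|B_D(x,\Delta/8)|}{|B_D(x,\Delta)|}\right)^{16t/\Delta}.$$

**Lemma 3.** *Let $D$ be a metric on $V$, let $\Delta>0$ and let $K\ge1$. Let $I$ be the set of $k<n$ with $|B_D(a_k,\Delta)|\le2^K|B_D(a_k,\Delta/8)|$. Put $q_k=\nu_k\{u:D(a_k,u)>\Delta\}$. Then*
$$\sum_{k\in I}\frac{q_k^2}{\rho_k}\le\frac{2^{12}K^2}{\Delta^2}\sum_{xy\in E}D(x,y)^2.$$

*Proof.* Put $t=\Delta/(16K)$ and draw the partition of Theorem 4. Select each cell independently with probability $1/2$, and let $Z$ be the union of the selected cells. Define $f(x)=\min\{1,D(x,Z)/t\}$, with $f=1$ if $Z$ is empty. Always,
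$$\mathcal E(f)\le t^{-2}\sum_{xy\in E}D(x,y)^2.$$

Fix $k\in I$. With probability at least $1/4$, the ball $B_D(a_k,t)$ lies in one unselected cell. On this event $f(a_k)=1$, so $f(a_k)-\nu_kf\ge\nu_k(Z)$. Given the event, every $u$ with $D(a_k,u)>\Delta$ lies in another cell and belongs to $Z$ with probability $1/2$. Jensen's inequality gives $\mathbb E(f(a_k)-\nu_kf)^2\ge q_k^2/16$. Now take expectations in Lemma 1. ∎

## B The Proof of the Upper Bound in Theorem 1

Put $p_k(r)=\nu_k\{u:d(a_k,u)>r\}$, so that $\Phi(\mathbf a)=\int_0^\infty\sum_kp_k(r)\,dr$. By (4), it suffices to bound $\Phi(\mathbf a)$ for every ordering. Write $B=B_d$.

**Step 1: a bound at one distance.** We claim that, for $r\ge4n^{1/3}$,
$$\sum_k\frac{p_k(r)^2}{\rho_k}\lesssim\frac{n^2}{r^3}.\tag{6}$$
For $j\ge0$, put
$$s_j=16^{-j}r,\qquad n_j=2^{-13j}n=2^{-j}n\,(s_j/r)^3.$$
The *type* of a vertex $v$ is the least $j\ge0$ with $|B(v,s_{j+1})|>n_{j+1}$. It exists because $n_j\to0$. A vertex of type $j$ satisfies $1\le|B(v,s_j)|\le n_j$. In particular, $s_j\ge rn^{-1/3}\ge4$ for every type that occurs.

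Fix such a type $j$, and put $w=12n_j/s_j$. Give each edge $xy$ the length
$$\min\Big\{1,\ \sqrt{w/\min(\deg x,\deg y)}\Big\},$$
and let $D$ be the resulting path metric. Then $D\le d$, and
$$\sum_{xy\in E}D(x,y)^2\le w\sum_{xy\in E}\Big(\frac1{\deg x}+\frac1{\deg y}\Big)=wn.$$

Let $v$ have type $j$, and suppose $d(v,u)>r$. Any path from $v$ to $u$ contains vertices $x_i$ with $d(v,x_i)=i$ for $0\le i<\lfloor s_j\rfloor$. Their neighbors lie in $B(v,s_j)$, and no vertex is adjacent to more than three of them. Thus $\sum_i\deg x_i\le3n_j$, so at most $s_j/4$ of them have degree above $w$. More than $3s_j/4-1\ge s_j/2$ remain, and each is followed on the path by an edge of length one. Hence $D(v,u)>s_j/2$.

Take $\Delta=s_j/2$. The ball $B_D(v,\Delta/8)$ contains $B(v,s_{j+1})$, so it has more than $2^{-13(j+1)}n$ vertices. Lemma 3 with $K=13(j+1)$ gives
$$\sum_{k:\ a_k\text{ has type }j}\frac{p_k(r)^2}{\rho_k}\lesssim(j+1)^2\,\frac{n\,n_j}{s_j^3}=(j+1)^22^{-j}\,\frac{n^2}{r^3}.$$
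Summing over $j$ proves (6).

**Step 2: the bound $n^{4/3}$.** Let $r\ge4n^{1/3}$. Since $p\le p^{4/5}$ on $[0,1]$, Hölder's inequality, (6) and Lemma 2 give
$$\sum_kp_k(r)\le\Big(\sum_k\frac{p_k(r)^2}{\rho_k}\Big)^{2/5}\Big(\sum_k\rho_k^{2/3}\Big)^{3/5}\lesssim n^{7/5}r^{-6/5}.$$
For smaller $r$ the sum is at most $n$. Integrating gives $\Phi(\mathbf a)\lesssim n^{4/3}$.

**Step 3: the bound in terms of edges.** Let $r$ run over the powers of two in $[1,n]$. Then $\Phi(\mathbf a)\le n+\sum_{k,r}r\,p_k(r)$. Let $K_k(r)$ be the least power of two $K\ge1$ with $|B(a_k,r)|\le2^K|B(a_k,r/8)|$. By telescoping,
$$\sum_rK_k(r)\le\sum_r\Big(1+2\log_2\frac{|B(a_k,r)|}{|B(a_k,r/8)|}\Big)\lesssim\log n.$$
For fixed $k$ and $K$, there are therefore $O(K^{-1}\log n)$ scales with $K_k(r)=K$. Apply Cauchy–Schwarz, then Lemma 3 with $D=d$ and $\Delta=r$ at each scale, and then Lemma 2:
$$\sum_{(k,r):\,K_k(r)=K}r\,p_k(r)\lesssim\big(K^2|E|\log n\big)^{1/2}\Big(\frac{n\log^2n}{K}\Big)^{1/2}=\sqrt{Kn|E|}\,\log^{3/2}n.$$
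The sum over powers of two $K\lesssim\log n$ is $O(\sqrt{n|E|}\log^2n)$. ∎

## C Results Required for Theorem 2

Root the tree at $a_1$ and run the walk in continuous time. Each directed edge $(x,y)$ has an independent rate-one Poisson clock. The clock runs only while the walk is at $x$, and moves the walk to $y$ when it rings. This does not change the law of the list. The *local time* at a vertex is the time spent there.

Let $F$ be a connected subtree, rooted at its highest vertex $w$. Watched only while it is in $F$, the walk is the same process on $F$, started at $w$ and determined by the clocks of $F$. Let $\tau(F)$ be the local time at $w$ when the last vertex of $F$ is found. We will use the following standard fact:
$$\text{the local time at }w\text{ on first reaching a descendant }v\text{ is exponential with mean }d(w,v).\tag{7}$$

**Lemma 4.** *Suppose a connected subtree $F'\subseteq F$ contains $w$ and has $m$ edges. If every vertex of $F$ is within distance $s$ of $F'$, then $\mathbb E\tau(F)\lesssim m+s\log n$.*

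*Proof.* Assume that $F$ has an edge. In $F$, an excursion from $w$ takes $2|E(F)|/\deg_Fw$ steps on average and uses mean local time $1/\deg_Fw$ at $w$. By Wald's identity, $2|E(F)|\,\mathbb E\tau(F)$ is the expected number of steps needed to cover $F$ and return to $w$. This is at most $2t_{\rm cov}(F)$, where $t_{\rm cov}$ is the expected cover time from the worst start.

Ding, Lee and Peres [7, Theorem 1.1] prove that every connected graph satisfies $t_{\rm cov}\asymp|E|(\mathbb E\max\eta)^2$, where $\eta$ is its Gaussian free field. On $F$, the value $\eta_v$ is the sum of independent standard Gaussians on the edges from $w$ to $v$. So $\mathbb E\tau(F)\lesssim(\mathbb E\max_F\eta)^2$.

Let $\gamma_0,\dots,\gamma_{2m}$ be a tour of $F'$. Then $\mathbb E(\eta_{\gamma_i}-\eta_{\gamma_j})^2\le|i-j|$. The Sudakov–Fernique comparison with Brownian motion gives $\mathbb E\max_{F'}\eta\le2\sqrt m$. Every other value of $\eta$ differs from a value on $F'$ by a centered Gaussian of variance at most $s$. Hence $\mathbb E\max_F\eta\le2\sqrt m+\sqrt{2s\log n}$. ∎

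**Lemma 5.** *Fix a vertex $z$. Let $\ell_i$ be the local time, at time $T_z$, of the ancestor at distance $i$ from $z$. For $r\ge1$ and $K\ge2$,*
$$\mathbb P\Big(\min_{r\le i\le5r}\ell_i\le re^{-K}\Big)\lesssim\frac1K,$$
*where the minimum is over the ancestors that exist.*

*Proof.* We use the Ray–Knight description of local times. Given $\ell_0=0,\ell_1,\dots,\ell_i$, the number of jumps from ancestor $i$ to ancestor $i+1$ is Poisson with mean $\ell_i$. The number of jumps in the other direction is one more. So $\ell_{i+1}$ is Gamma distributed with shape $1+\mathrm{Poisson}(\ell_i)$. This is also the transition rule of $\frac12|W_i|^2$, where $W$ is a planar Brownian motion started at the origin.

By scaling, it suffices to bound the probability that $W$ meets the centered disc of radius $\delta=\sqrt2e^{-K/2}$ during $[1,5]$. Its expected time in this disc during $[1,6]$ is $O(\delta^2)$. From any point of the disc, its expected time there during the next unit of time is $\gtrsim\int_{\delta^2}^1\delta^2\,du/u\gtrsim\delta^2K$. The strong Markov property gives the claim. ∎

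## D The Proof of the Upper Bound in Theorem 2

Assume that $n$ is large, and put $K=\sqrt{\log n}$. Let $c_k$ be the distance from $a_k$ to the lowest common ancestor of $a_k$ and $a_{k+1}$. Telescoping depths gives $L=d(a_1,a_n)+2\sum_kc_k$. Let $r$ run over the powers of two in $[1,n]$, and let $J_r$ count the $k$ with $3r\le c_k<6r$. Then
$$L\lesssim n+\sum_rrJ_r.\tag{8}$$

**Step 1: marking edges.** The *height* of a vertex is its largest distance to a descendant. At each vertex with children, prefer one child of largest height. This splits the edges into descending paths, called *limbs*. A limb begins with an edge from the root or a nonpreferred edge, and then follows preferred edges to a leaf.

The *branch* of an edge $(w,x)$ consists of that edge and all descendants of $x$, and is rooted at $w$. If the edge begins a limb $Q$, the branch has height $|Q|$, the number of edges in $Q$. Limb lengths are nonincreasing along any path from the root.

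At scale $r$, put
$$t=re^{-K},\qquad h=\frac t{3\log n},\qquad s=\frac h{\log n}.$$
Call a limb *long* if $|Q|>s$. Mark the first $2r$ edges of each long limb, or all its edges if it has fewer. Let $\mu_r$ be the number of marked edges, and let $\mu_r(F)$ be the number in a subtree $F$.

The scales $r\le|Q|$ give a limb $Q$ at most $4|Q|$ marks in total. It is long at only $O(K)$ larger scales, since being long requires $r<3e^K|Q|\log^2n$. Therefore
$$\sum_r\mu_r\lesssim nK.\tag{9}$$

**Step 2: assigning jumps to vertices.** Fix $r$. Let $Z$ be the set of vertices whose depth is a positive multiple of $r$ and whose height is at least $r$. Descending paths of length $r$ from distinct vertices of $Z$ are edge-disjoint, so $|Z|\le n/r$.

Assign each jump counted by $J_r$ to the ancestor $z\in Z$ of $a_k$ with $r\le d(z,a_k)<2r$. Let $J(z)$ be the number of jumps assigned to $z$. Let $F_z$ be the subtree consisting of $z$ and its descendants within distance $2r$.

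A *side branch* of $z$ is the branch of an edge that leaves the root-to-$z$ path at distance between $r$ and $5r$ from $z$. Every jump assigned to $z$ starts in $F_z$. It ends in a side branch, because all ancestors of $a_k$ have already been visited. So $J(z)=0$ outside the event
$$A_z=\{\text{some side branch of }z\text{ has an unvisited vertex at time }T_z\}.$$

Let $z^-$ be the ancestor at distance $r$ from $z$. A *round* begins when the walk hits $z$ and ends when it next hits $z^-$. The next round begins at the following visit to $z$. At most one assigned jump starts in each round, since every such jump passes through $z^-$.

The local times at $z$ in successive rounds are independent exponentials of mean $r$. They are determined by the clocks between $z^-$ and $z$, so they are independent of $\tau(F_z)$. The expected number of rounds begun before $F_z$ is covered is therefore $1+\mathbb E\tau(F_z)/r$. By the strong Markov property at $T_z$,
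$$\mathbb EJ(z)\le\mathbb P(A_z)\big(1+\mathbb E\tau(F_z)/r\big).$$

The edges of $F_z$ on long limbs form a connected subtree containing $z$, and every vertex of $F_z$ is within distance $s$ of it. Let $Q(z)$ be the limb containing the preferred edge of $z$. Apart from at most $2r$ edges of $Q(z)$, all these edges are marked. Lemma 4 gives $\mathbb E\tau(F_z)\lesssim r+\mu_r(F_z)$. Each edge lies in at most two of the trees $F_z$, so
$$\mathbb EJ_r\lesssim\sum_{z\in Z}\mathbb P(A_z)+\mu_r/r.\tag{10}$$

**Step 3: bounding $\mathbb P(A_z)$.** Call $z\in Z$ *regular* if no limb of length at least $r$ starts at a proper ancestor within distance $5r$ of $z$.

If $z$ is not regular, there are two cases. Either $Q(z)$ itself starts within distance $5r$ above $z$, or another limb of length at least $r$ starts at an interior vertex of $Q(z)$ within that distance. In each case, a given limb of length at least $r$ accounts for at most six vertices $z$. There are at most $\mu_r/r$ such limbs. Hence at most $12\mu_r/r$ vertices of $Z$ are not regular.

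Let $z$ be regular. Its side branches are attached to interior vertices of $Q(z)$ and have height less than $r$. All long limbs inside them are therefore fully marked. If a side branch $F$ attached at ancestor $i$ is unfinished at $T_z$, then $\ell_i\le\tau(F)$.

First consider side branches of height at most $h$. By (7) and a union bound over vertices, the probability that any of them has $\tau(F)>t$ is at most $ne^{-t/h}=n^{-2}$. Together with Lemma 5, this shows that the probability that any of them is unfinished is $O(1/K)$.

Now let $F$ be a side branch of height greater than $h$. Then $\mu_r(F)>h=s\log n$. Lemma 4, applied to its long limbs, gives $\mathbb E\tau(F)\lesssim\mu_r(F)$. The variable $\ell_i$ is exponential with mean $i\ge r$. It is determined by clocks outside $F$, so it is independent of $\tau(F)$. Hence
$$\mathbb P(\ell_i\le\tau(F))\le\mathbb E\tau(F)/r\lesssim\mu_r(F)/r.$$

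A given edge lies in side branches of at most five regular vertices. Indeed, the attachment point must be the vertex at which the path from the root to that edge leaves the limbs of length at least $r$. This determines $Q(z)$, and the depth of $z$ then has at most five possible values. Summing the preceding bounds gives
$$\sum_{z\in Z}\mathbb P(A_z)\lesssim\frac n{rK}+\frac{\mu_r}r.$$
With (8), (9) and (10), this yields
$$\mathbb EL\lesssim\frac{n\log n}K+nK\lesssim n\sqrt{\log n}.\qquad∎$$

## E The Proof of the Upper Bound in Theorem 3

Assume that there are at least two clusters. A *stay* is a maximal time interval spent in one cluster, other than the initial such interval. Each switch ends at the first new vertex of some stay. It therefore suffices to count the stays that find a new vertex.

Each stay begins with one of at most $2b$ directed cut edges. For a vertex $u$ in a cluster $C$, put $R_u=R(u,V\setminus C)$. For a cut edge $e=(y,x)$ directed into $C$, let $\omega_u(e)$ be the probability that a walk from $u$ first leaves $C$ along the reverse of $e$. Set $\omega_u(e)=0$ for edges directed into other clusters, so that $\sum_e\omega_u(e)=1$. Since $\omega_u(e)=g_{V\setminus C}(u,x)$ when $e$ enters $C$, (1) gives
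$$\mathbb P(\text{a stay that begins with }e\text{ visits }u)=\omega_u(e)/R_u.\tag{11}$$

**Step 1: pieces that are easy to finish.** Cut the vertex sequence of a tour of a spanning tree into consecutive *pieces*. A piece that starts at $u$ contains that position and the next $\lfloor R_u/8\rfloor$ positions, or as many as remain. Write $u_P$ for the first vertex of a piece $P$, and put $R_P=R_{u_P}$. Every piece except the last uses more than $R_P/8$ positions, and always $R_P\le n$. Thus
$$\sum_PR_P\le17n.\tag{12}$$

Let $C$ be the cluster of $u_P$. By (2), every $x\in P$ has $R(x,V\setminus C)\ge7R_P/8$, so $P\subseteq C$. From any vertex of $P$, one can follow the piece back to $u_P$ and then forward to its end along at most $R_P/4$ edges. Apply (3) to each of these edges in turn. By a union bound, the probability that the walk leaves $C$ before visiting all of $P$ is at most $2/7$. Therefore:

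$(*)$ *From any vertex of $P$, the walk visits all of $P$ before leaving its cluster with probability at least $1/2$.*

Put $t=\lceil\sqrt{n/b}\rceil$. A directed cut edge is *old* once $t$ stays that began with it have been completed. A piece $P$ is *ripe* once $\sum_{e\text{ old}}\omega_{u_P}(e)\ge1/2$. Both statuses are evaluated at the start of each stay. The pieces cover $V$, so a stay that finds a new vertex visits either an unripe piece or a ripe piece that is not yet fully visited.

**Step 2: stays that visit an unripe piece.** Suppose a stay reaches an unripe piece $P$. By $(*)$, it goes on to visit $u_P$ with probability at least $1/2$. From there, it exits along the reverse of an edge that is not old with probability at least $1/2$. The expected number of these stays is therefore at most four times the expected number of such exits.

Fix $e=(y,x)$. After a crossing from $x$ to $y$, the next crossing of this edge is from $y$ to $x$ with probability at least $1/2$. To see this, replace the edge by two edges joining $x$ and $y$ to a new absorbing vertex $\partial$. The probabilities of the two directions are $g_\partial(y,y)$ and $g_\partial(y,x)$. By (1), the first is at least the second.

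The exits being counted along the reverse of $e$ all occur before the $(t+1)$-st traversal of $e$. Their expected number is thus at most $2(t+1)$. Summing over $e$, the expected number of stays that visit an unripe piece is at most $16b(t+1)$.

**Step 3: stays that visit a ripe, unfinished piece.** Fix $P$. Let $e_i$ be the edge that begins stay $i$, and put $q_i=\omega_{u_P}(e_i)/(2R_P)$. By (11) and $(*)$, stay $i$ visits all of $P$ with conditional probability at least $q_i$. Since $(1-q)e^q\le1$, the process
$$\mathbf 1\{\text{none of stays }1,\dots,i\text{ visits all of }P\}\,\exp(q_1+\dots+q_i)$$
is a nonnegative supermartingale started at one. When $P$ becomes ripe, the exponent is at least $t/(4R_P)$. By optional stopping, $P$ becomes ripe while still unfinished with probability at most $e^{-t/(4R_P)}$.

After that time, each stay that reaches $P$ finishes it with probability at least $1/2$, by $(*)$. The expected number of stays that visit $P$ while it is ripe and unfinished is therefore at most
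$$2e^{-t/(4R_P)}\le8R_P/t.$$
Summing with (12) and adding the bound of Step 2 gives
$$\mathbb E\,\mathrm{Sw}\le16b(t+1)+\frac{136n}t\lesssim\sqrt{nb}.\qquad∎$$
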